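\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\ip#1#2{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Core}{Core}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The Size of the Core in Conic Production Games]{The Exact Order of the Size of the Core in Conic Games, with Applications to Production and Portfolio}
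\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of the core of a conic production game is captured by conic duality. Mart\'inez-Ant\'on and Puerto proved that, under the Slater condition, optimal dual prices yield one core allocation. We prove a sharp converse for $n$ agents whose endowments of a fixed number of resources have independent entries with bounded densities. If the Hessian of the value function has constant rank $\rho\ge1$ near the mean endowment, then with high probability the radius of the core about the dual allocation has exact order $(n/2^n)^{1/\rho}$. The largest distance from a core allocation to the allocations given by resource prices has exact order $(n/2^n)^{2/\rho}$. Upper and lower bounds match up to constant factors. For the usual cones of convex optimization the rank is locally constant at almost every mean, and rank zero gives a one-point core. An upper bound holds for every cone, with no smoothness assumption. The proofs use spectral estimates for linearly many of the best solutions of a random partitioning problem. We apply the results to Cobb--Douglas and portfolio games.
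\end{abstract}

\maketitle

\section{Introduction}

Duality is the standard way to share the profit of agents who pool resources in an optimization model. Owen \cite{Owen} showed that paying each agent the shadow value of its resources is stable in linear production games. Mart\'inez-Ant\'on and Puerto \cite[Theorem~7]{MP} extended this result to production over any proper cone, provided that the grand coalition satisfies the Slater condition. Their argument also underlies their results on Cobb--Douglas and portfolio games. It identifies one point $z^\star$ of the core and leaves open which other stable allocations exist.

For linear programs this question is well understood. Conditions under which the core equals the set of dual allocations, possibly after replication, appear in \cite{Owen,Ros,SZ}. Du et al.\ \cite{Du} recently characterized the core for a class of nonlinear games in which each agent controls a separate constraint. When resources are pooled and the technology is curved, the core is generally larger than the dual set, and the natural comparison is with core convergence in exchange economies. There, the distance per agent from the core to the competitive allocations is $O(1/n)$ under smoothness and regularity conditions \cite{Debreu,Cheng}. It can decrease arbitrarily slowly in general \cite{Aumann}. Anderson \cite{And87} observed that suitably chosen prices give a competitive gap of order $1/n^2$; see \cite{And92} for a survey. These rates are polynomial, and Example~\ref{ex:replica} shows that this is unavoidable for replicated agents. We find the exact rate when endowments are independent and have bounded densities.

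\subsection*{Contributions and Organization}

Let $\rad(\nu)$ be the largest Euclidean distance from a core allocation to $z^\star$. Let $\dev(\nu)$ be the largest distance from a core allocation to the subspace of allocations given by resource prices. For $n$ agents with random endowments of $m$ resources, Theorem~\ref{th:main} gives the following.
\begin{enumerate}[label=(\roman*)]
\item The \textbf{exact order}. If the Hessian of the value function has constant rank $\rho\ge1$ near the mean endowment, then with high probability
\[
\rad(\nu)\asymp\Big(\frac n{2^n}\Big)^{1/\rho},\qquad \dev(\nu)\asymp\Big(\frac n{2^n}\Big)^{2/\rho}.
\]
\item A \textbf{bound for every cone}. With no smoothness assumption, $\rad(\nu)$ is at most of order $\sqrt n\,(n/2^n)^{1/(m-1)}$ in probability.
\end{enumerate}
Thus the single conic program of \cite{MP} locates the whole core, and we know the order of its error.

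The relevant coalitions are those whose resources are almost proportional to the total, which leads to random partitioning. The optimal value of such problems is studied in \cite{KKLO,Costello,TMR}, and the joint law of a fixed number of best solutions in \cite{BCP,BCMN}. The core lies in a space of dimension $n-1$, so we must control a number of solutions proportional to $n$. Propositions~\ref{pr:span} and~\ref{pr:interp} do this. The first combines a moment expansion like that of \cite{BCMN} with extrapolation by Markov's polynomial inequality, an idea taken from work of Chen, Garza-Vargas, Tropp and van Handel on random matrices \cite{CGTV}. The second adapts restricted isometry arguments of Cand\`es and Tao \cite{CT}, in the weighted form of Rauhut and Ward \cite{RW}.

Section~\ref{sec:games} describes the games and the random model. Section~\ref{sec:coal} contains the probabilistic estimates, and Section~\ref{sec:core} proves the main theorem. Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} concludes.

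\section{Conic Production Games}\label{sec:games}

A \emph{technology} consists of a proper cone $\K$ in a finite-dimensional space, a linear map $\A$ from that space to $\R^m$, and a vector $p$ of market prices. Its \emph{value function} is
\[
f(\beta)=\sup\{\ip px:\A x=\beta,\ x\in\K\},\qquad \beta\in D:=\A\K .
\]
Agent $i\in N=\{1,\dots,n\}$ owns $b(i)\in D$, and $b(S)=\sum_{i\in S}b(i)$. The \emph{conic production game} is $\nu(S)=f(b(S))$, with all values assumed finite. Its core is
\[
\Core(\nu)=\{z\in\R^n: z(N)=\nu(N),\ z(S)\ge\nu(S)\ \forall S\subseteq N\}.
\]
We write $|\cdot|$ for the Euclidean norm, $T=b(N)$, and $B$ for the $n\times m$ matrix with rows $b(i)$. A price vector $y$ gives the allocation $By$.

\subsection*{Dual allocations}
We first record that existence needs no Slater condition. This is essentially classical \cite{SS,Aubin}, and the proof below is facial reduction \cite{BW}.

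\begin{proposition}
Every conic production game has a core allocation of the form $By$.
\end{proposition}

\begin{proof}
Let $\mathcal F$ be the smallest face of $\K$ containing the feasible set of $N$. That set meets the relative interior of $\mathcal F$. By \cite[Theorem~28.2]{Rock}, some $y$ satisfies $\ip yT=\nu(N)$ and $\ip px\le\ip y{\A x}$ on $\mathcal F$. If $x$ is feasible for $S$ and $x'$ for $N\setminus S$, then $x+x'\in\mathcal F$, and so $x\in\mathcal F$. Hence $\nu(S)\le\ip y{b(S)}$.
\end{proof}

\subsection*{Random endowments}
From now on we work in the following model. The agents need not be identically distributed.

\begin{assumption}\label{ass}
The technology is fixed and $f$ is finite on $D$. The entries of $B$ are independent, lie in $[0,1]$, and have densities bounded by a fixed $\phi$. Moreover, $b(i)\in D$ almost surely, and $\E T=n\mu$ for a fixed vector $\mu$.
\end{assumption}

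Then $\mu$ is a nonzero interior point of $D$, and $T$ is almost surely interior. The function $f$ is concave and positively homogeneous, so its supergradients at $T$ are the optimal dual prices. Fix one of them, $y^\star$, and put $z^\star=By^\star$. Define
\[
\rad(\nu)=\max_{z\in\Core(\nu)}|z-z^\star|,\qquad
\dev(\nu)=\max_{z\in\Core(\nu)}\ \min_{y\in\R^m}|z-By| .
\]
Throughout, $n$ is large. The letters $c,C$ denote positive constants, which may change from line to line. They depend only on the technology, on $\phi$ and $\mu$, and on parameters declared fixed. We write $\asymp$ for equality up to such constants. \emph{With high probability} means with probability at least $1-e^{-c\log^2n}$.

\subsection*{Regular points}

\begin{definition}
The point $\mu$ is \emph{regular of rank $\rho$} if, on a neighborhood of $\mu$, the function $f$ is $C^2$ and $\nabla^2f$ has rank $\rho$.
\end{definition}

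Homogeneity gives $\nabla^2f(x)x=0$, so $\rho\le m-1$.

\begin{remark}
All nine cones in \cite[Table~1]{MP}, and their products, are definable in the real exponential field, which is o-minimal \cite{Wilkie}. For such cones $f$ is definable. By $C^2$ cell decomposition \cite[Chapter~7]{vdD}, every $\mu\in D$ outside a closed null set is then regular of some rank.
\end{remark}

\begin{lemma}\label{lem:local}
Let $\mu$ be regular, and let $\Pi_x$ be the orthogonal projection onto the range of $\nabla^2f(x)$. There is $r>0$ such that, for $|x-\mu|\le r$ and $|\eta|\le r$,
\[
c|\Pi_x\eta|^2\le \ip{\nabla f(x)}{x+\eta}-f(x+\eta)\le C|\Pi_x\eta|^2 .
\]
\end{lemma}

\begin{proof}
Let $O$ be the open ball of radius $3r$ about $\mu$. Since the rank is constant, $\Pi_x$ is continuous. For small $r$ we therefore have $-v^\top\nabla^2f(x')v\asymp|v|^2$ for all $x,x'\in O$ and all $v$ in the range of $\Pi_x$.

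The convex function $h_x=\ip{\nabla f(x)}{\cdot}-f$ is nonnegative and vanishes at $x$. Its zero set in $O$ is $Z=\{x'\in O:\nabla f(x')=\nabla f(x)\}$, which is convex and closed in $O$. By the constant rank theorem, $Z$ is a manifold with tangent space $\ker\Pi_x$ at $x$. A convex manifold is open in its affine hull, so $Z=O\cap(x+\ker\Pi_x)$. Thus $h_x$ and its gradient vanish at $x+\eta-\Pi_x\eta$. Taylor's formula from that point to $x+\eta$ proves the claim.
\end{proof}

\section{Nearly Proportional Coalitions}\label{sec:coal}

In this section $x\mapsto\Pi_x$ is any continuous map from $[0,1]^m$ to the orthogonal projections of a fixed rank $\rho\ge1$. Put
\[
\Pi=\Pi_{T/n},\qquad U=\operatorname{range}\Pi,\qquad \theta=(n/2^n)^{1/\rho}.
\]
A sign vector $\varepsilon\in\{\pm1\}^n$ represents $S=\{i:\varepsilon_i=1\}$, and
$X_\varepsilon=B^\top\varepsilon=b(S)-b(N\setminus S)$.
Let $\cE$ be the set of sign vectors with $\varepsilon_1=1$, other than the all-ones vector $\one$. For $J\subseteq\cE$, let $E_J$ be the matrix whose columns are $\one$ and the members of $J$.

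\subsection{Preliminary Estimates}

We use the following theorem of Rudelson and Vershynin \cite[Theorem~1.1]{RV}. If a random vector has independent coordinates with densities at most $\phi$, then its orthogonal projection onto any $d$-dimensional subspace has density at most $(C_0\phi)^d$, where $C_0$ is absolute.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-e^{-cn}$, we have $|Bu|\asymp\sqrt n\,|u|$ for all $u\in\R^m$.
\item If $E_J$ has full column rank and $t_\varepsilon>0$ for $\varepsilon\in J$, then
\[
\Pb\big(|\Pi X_\varepsilon|\le t_\varepsilon\ \forall\varepsilon\in J\big)\le C^{|J|+1}n^m\det(E_J^\top E_J)^{-\rho/2}\prod_{\varepsilon\in J}t_\varepsilon^\rho .
\]
\item Fix $L,r>0$. With probability at least $1-e^{-cn}$, every $\varepsilon\in\cE$ with $|\Pi X_\varepsilon|\le L\sqrt n\,\theta$ satisfies $|X_\varepsilon|\le rn$.
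\end{enumerate}
\end{lemma}

\begin{proof}
(a) Always $\|B\|\le\sqrt{mn}$. For a unit vector $u$, each $\ip{b(i)}u$ has density at most $\phi\sqrt m$. If $|Bu|\le2\eta\sqrt n$, at least half of these numbers have modulus at most $3\eta$. For small $\eta$ this has probability at most $2^n(6\eta\phi\sqrt m)^{n/2}\le e^{-n}$. Take a union bound over an $\eta/\sqrt m$-net of the unit sphere.

(b) Let $\Pi_0$ be a fixed projection of rank $\rho$. The linear map $B\mapsto(T,(\Pi_0X_\varepsilon)_{\varepsilon\in J})$ has Gram determinant $n^{m-\rho}\det(E_J^\top E_J)^\rho$. By the quoted theorem, its image has density at most $C^{|J|+1}\det(E_J^\top E_J)^{-\rho/2}$. Partition $[0,n]^m$ into cubes on each of which $\Pi_{\beta/n}$ is within $\min t_\varepsilon/(n\sqrt m)$ of some $\Pi_0$. When $T$ lies in such a cube, the event implies $|\Pi_0X_\varepsilon|\le2t_\varepsilon$ for all $\varepsilon\in J$. Sum over the cubes.

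(c) Put $t=L\sqrt n\,\theta$. Fix $\varepsilon\in\cE$ and $i$ with $\varepsilon_i=-1$, and condition on all bundles except $b(1)$ and $b(i)$. Then $(T,X_\varepsilon)$ has bounded density on a set of bounded diameter. Consequently
\[
\Pb(|\Pi X_\varepsilon|\le t,\ |X_\varepsilon|>rn)\le Ct^\rho\,\Pb(|X_\varepsilon|>rn/2).
\]
By Hoeffding's inequality in $\varepsilon$, the sum over $\varepsilon$ is at most $Ct^\rho2^ne^{-cn}$. Finally, $t^\rho2^n\le n^C$.
\end{proof}

Call $J$ \emph{isometric} if all singular values of $E_J$ lie in $[\sqrt n/2,2\sqrt n]$ and its columns are independent. This property passes to subsets. Call $J$ \emph{isolated} if every sign vector within distance $n^{-4}$ of the column span of $E_J$ is, up to sign, a column of $E_J$. The next lemma is a robust version, for a small range of $k$, of a theorem of Odlyzko \cite{Odl}.

\begin{lemma}\label{lem:signs}
There are absolute constants $\delta_0,c_0>0$ such that, for $k\le\delta_0n$, at most $e^{-c_0n}2^{nk}/k!$ subsets of $\cE$ of size $k$ fail to be both isometric and isolated.
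\end{lemma}

\begin{proof}
Both properties are invariant under changing the signs of rows. It therefore suffices to bound the failure probability for an $n\times d$ matrix $E$ of independent uniform signs, where $d=k+1$. Its singular values lie within $C(\sqrt d+s)$ of $\sqrt n$ with probability at least $1-2e^{-s^2}$ \cite[Theorem~4.6.1]{Ver}. This settles the first property, and we may suppose that $E$ has rank $d$.

Let $\varepsilon$ be a sign vector within $n^{-4}$ of the column span. Choose a set $I$ of $d$ rows maximizing $|\det E_I|$. By Cramer's rule, each row is a combination of these rows with coefficients in $[-1,1]$. Hence $a=E_I^{-1}\varepsilon_I$ satisfies $\|Ea-\varepsilon\|_\infty\le(d+1)n^{-4}\le n^{-3}$. The polynomial $Q(x)=\ip ax^2-1$ thus has modulus at most $3n^{-3}$ on every row.

For uniform signs $x$, Bonami's inequality gives $\E Q^4\le81(\E Q^2)^2$ \cite[Chapter~9]{OD}. The Paley--Zygmund inequality then gives $\Pb(|Q|\ge\|Q\|_2/2)\ge1/144$. Once $I$, $E_I$ and $\varepsilon_I$ are fixed, $Q$ is fixed and the other rows are independent. So the case $\|Q\|_2>6n^{-3}$ occurs with probability at most
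$\binom nd2^d(143/144)^{n-d}$, which is at most $e^{-cn}$ for small $\delta_0$. In the remaining case,
\[
(|a|^2-1)^2+4\sum_{j<l}a_j^2a_l^2=\|Q\|_2^2\le36n^{-6}.
\]
A coordinate $a_j$ of largest modulus then satisfies $a_j^2\ge1/(2n)$ and $\sum_{l\ne j}a_l^2\le18n^{-5}$. It follows that $|a_j|>\sum_{l\neq j}|a_l|$. Thus $\varepsilon=\operatorname{sign}(Ea)$ is the $j$th column up to sign.
\end{proof}

\subsection{Spanning by the Best Coalitions}

We first study wide windows, where no randomness in $B$ is needed. For $\gamma>0$ put
\[
\cW_\gamma=\{\varepsilon\in\cE:|\Pi X_\varepsilon|\le\gamma\},\qquad V_\varepsilon=(\varepsilon,\Pi X_\varepsilon/\gamma)\in\R^n\times U .
\]
Let $H=\{(v,s)\in\R^n\times U:\Pi B^\top v=0\}$, a subspace of dimension at least $n$.

\begin{lemma}\label{lem:wide}
Fix $B$ satisfying the conclusion of Lemma~\ref{lem:basic}(a), and let $n^{1/5}\le\gamma\le n^{3/10}$. Then $|\cW_\gamma|\asymp2^n(\gamma/\sqrt n)^\rho$. For $\varepsilon$ uniform in $\cW_\gamma$ and any unit vector $w$, we have $\E e^{c\ip w{V_\varepsilon}^2}\le C$. If also $w\in H$, then $\Pb(|\ip w{V_\varepsilon}|\ge c)\ge c$.
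\end{lemma}

\begin{proof}
Let $\sigma\asymp\gamma$ and $\zeta=\ip v\varepsilon+\ip s{\Pi X_\varepsilon}/\sigma$. Averaging over all sign vectors and using the Fourier transform of a Gaussian, we obtain
\begin{align*}
Z_\sigma(v,s)&:=\E_\varepsilon\big[e^{-|\Pi X_\varepsilon|^2/(2\sigma^2)}e^{\mathrm i\zeta}\big]\\
&=\Big(\frac\sigma{\sqrt{2\pi}}\Big)^\rho\int_Ue^{-|\sigma\xi-s|^2/2}\prod_{i}\cos\big(v_i+\ip{b(i)}\xi\big)\,d\xi .
\end{align*}
Let $(v,s)\in H$ have norm at most $1$. The range $|\xi|>1/(2\sqrt m)$ contributes at most $e^{-cn^{2/5}}$. On its complement, the arguments of the cosines have modulus at most $3/2$. There the product is nonnegative and at most
\[
e^{-|v+B\xi|^2/2}=e^{-|v|^2/2}e^{-|B\xi|^2/2}.
\]
Hence the whole range $|\xi|>n^{-2/5}$ contributes at most $e^{-cn^{1/5}}$. For $|\xi|\le n^{-2/5}$ we have $\sigma|\xi|=o(1)$ and $\sum_i\ip{b(i)}\xi^4=o(1)$. Therefore
\[
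Z_\sigma:=Z_\sigma(0,0)=(1+o(1))\Big(\frac\sigma{\sqrt{2\pi}}\Big)^\rho\int_Ue^{-|B\xi|^2/2}d\xi\asymp\Big(\frac\sigma{\sqrt n}\Big)^\rho,
\]
and $|Z_\sigma(v,s)|\le(e^{-1/2}+o(1))Z_\sigma$ uniformly over unit vectors $(v,s)\in H$.

Let $\mathbb Q$ be the probability measure on sign vectors with weights proportional to $e^{-|\Pi X_\varepsilon|^2/(2\sigma^2)}$. For a unit vector $(v,s)\in H$ we have $\E_{\mathbb Q}\cos\zeta\le0.62$, and so $\mathbb Q(|\zeta|\ge1/2)\ge1/8$. Take $\sigma=\gamma/R$, with a constant $R\ge1$ so large that
\[
\mathbb Q(|\Pi X_\varepsilon|>\gamma)\le e^{-R^2/4}Z_{\sqrt2\sigma}/Z_\sigma\le1/16 .
\]
At least $2^nZ_\sigma/16$ sign vectors then satisfy both $|\Pi X_\varepsilon|\le\gamma$ and $|\zeta|\ge1/2$. At most $e^{R^2/2}2^nZ_\sigma$ satisfy the first condition. Both conditions are invariant under $\varepsilon\mapsto-\varepsilon$, and $\zeta=\ip{(v,Rs)}{V_\varepsilon}$. This proves the first and last claims.

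For real $a$ and $\tau$ we have $|\cosh(a+\mathrm i\tau)|^2=\cos^2\tau+\sinh^2a$. This is always at most $e^{a^2}$. If $|\tau|\le1/2$, it is also at most $\cos^2\tau\cosh2a\le e^{2a^2-\tau^2}$. The same integral formula, with $s=0$ and factors $\cosh(v_i+\mathrm i\ip{b(i)}\xi)$, now gives $\E_{\mathbb Q}e^{\ip v\varepsilon}\le Ce^{|v|^2}$ for all $v\in\R^n$. The uniform measure on $\cW_\gamma$ is at most $C\mathbb Q$, and on $\cW_\gamma$ the second component of $V_\varepsilon$ has norm at most $1$. The remaining claim follows.
\end{proof}

We now pass from wide windows to an exponentially narrow one.

\begin{proposition}\label{pr:span}
There is a constant $L$ such that, with $t=L\sqrt n\,\theta$, the following holds with high probability. For every $w\in\R^n$ there is $u\in U$ with
\[
|w-Bu|+t|u|\le C\max_{\varepsilon\in\cW_t}|\ip w\varepsilon| .
\]
\end{proposition}

\begin{proof}
For $t\le\gamma\le n^{3/10}$, form $G$ by keeping each member of $\cW_\gamma$ independently with probability $(t/\gamma)^\rho$. Let $\Gamma=\sum_{\varepsilon\in G}V_\varepsilon V_\varepsilon^\top$, acting on $\R^n\times U$. It vanishes on the $\rho$-dimensional space $\{(Bu,-\gamma u):u\in U\}$. Let $\lambda_1,\dots,\lambda_n$ be its eigenvalues on the orthogonal complement. Put $M=L^\rho n$, $\Lambda=C_1M$ and $\ell=\lceil\log^2n\rceil$, where $C_1$ and $L\geq1$ are chosen in Step~1. Define
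\[
F=\tr(I-\Gamma/\Lambda)^{2\ell}-\rho=\sum_{j=1}^n(1-\lambda_j/\Lambda)^{2\ell},\qquad \Phi(\gamma)=\E F .
\]
The expectation is over both $B$ and the selection.

\emph{Step 1: $\Phi$ is small for $\gamma\ge n^{1/5}$.}
Condition on $B$ as in Lemma~\ref{lem:wide}. Then $\E|G|\asymp M$, and $\E e^{c\,w^\top\Gamma w}\le e^{CM}$ for each unit vector $w$. These constants do not depend on $L$. A union bound over a $1/4$-net gives $\|\Gamma\|\le\Lambda$ with probability at least $1-e^{-n}$, for some $C_1$ independent of $L$.

For a unit vector $w\in H$, Lemma~\ref{lem:wide} and Chernoff's bound give $|\Gamma^{1/2}w|\ge c\sqrt M$ with probability at least $1-e^{-cM}$. Take a net of the unit sphere of $H$ with mesh $c/(2\sqrt{C_1})$ and at most $C^n$ points. For a large constant $L$, a union bound gives $w^\top\Gamma w\ge c_1\Lambda|w|^2$ on all of $H$, for some $c_1\in(0,1)$, outside an event of exponentially small probability. Fix this $L$.

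By the min-max principle and Lemma~\ref{lem:basic}(a), all $\lambda_j$ lie in $[c_1\Lambda,\Lambda]$ with probability at least $1-e^{-cn}$. For every $B$, the size of $G$ is binomial with mean at most $n^C$, so $\E F^2\le n^{C\ell}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:wide}
0\le\Phi(\gamma)\le n(1-c_1)^{2\ell}+n^{C\ell}e^{-cn}\le e^{-c_1\ell}\qquad(n^{1/5}\le\gamma\le n^{3/10}).
\end{equation}

\emph{Step 2: expansion of $F$.}
Expanding the trace and grouping terms by the sign vectors they involve, we get
\begin{equation}\label{eq:expand}
F=\sum_{J\subseteq\cE,\ |J|\le2\ell}F_J\big((\Pi X_\varepsilon/\gamma)_{\varepsilon\in J}\big)\,1_{\{J\subseteq G\}} .
\end{equation}
Each $F_J$ is a polynomial that depends on neither $B$ nor $\gamma$. It has modulus at most $n^{C\ell}$ when its arguments have norm at most $1$.

Fix three disjoint blocks of $\lfloor n/3\rfloor$ rows. Call $J$ \emph{generic} if $E_J$ has least singular value at least $\sqrt n/4$ on each block. For nongeneric $J$, choose a maximal $J'\subseteq J$ such that $E_{J'}$ has full column rank, and let $j=|J'|$. Its Gram determinant is a positive integer, so Lemma~\ref{lem:basic}(b) gives
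\[
\Pb(J\subseteq G)\le C^{j+1}n^mt^{\rho j}\le n^{C\ell}2^{-nj}.
\]
Either $J'=J$ is nongeneric, or $J'$ is not isolated. Lemma~\ref{lem:signs} and its singular value estimate, applied to each block, leave at most $e^{-cn}2^{nj}$ choices for $J'$. A subspace of dimension $j+1$ contains at most $2^{j+1}$ sign vectors, so each $J'$ arises from at most $2^{C\ell^2}$ sets $J$. Thus the nongeneric sets contribute at most $e^{-cn}$ in modulus to $\Phi(\gamma)$, uniformly for $t\le\gamma\le n^{3/10}$.

\emph{Step 3: $\Phi$ is close to a polynomial.}
Let $J=\{\varepsilon^1,\dots,\varepsilon^k\}$ be generic, and let $P$ be the density of $(T,X_{\varepsilon^1},\dots,X_{\varepsilon^k})$. The expectation of its term in \eqref{eq:expand} is
\begin{equation}\label{eq:term}
t^{\rho k}\int F_J(y)\,P(\beta,x_1+\gamma y_1,\dots,x_k+\gamma y_k)\,dy\,dx\,d\beta .
\end{equation}
Here $\beta\in[0,n]^m$, each $x_j$ ranges over the ball of radius $n\sqrt m$ in $\ker\Pi_{\beta/n}$, and each $y_j$ over the unit ball in the range of $\Pi_{\beta/n}$. The domain does not depend on $\gamma$ and has volume at most $n^{C\ell}$.

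For $\Xi=(\xi_0,\dots,\xi_k)$ we have $\widehat P(\Xi)=\prod_i\chi_i(\kappa_i)$, where $\chi_i$ is the characteristic function of $b(i)$ and $\kappa_i=\xi_0+\sum_j\varepsilon^j_i\xi_j$. If $a$ is an entry of $B$ and $s\in\R$, then with probability at least $1/2$ the number $sa$ is at distance at least $c\min(|s|,1)$ from any given coset of $2\pi\mathbb Z$. This gives the standard bound $|\chi_i(\kappa)|\le e^{-c\min(|\kappa|^2,1)}$.

On the first block, $\sum|\kappa_i|^2\ge n|\Xi|^2/16$ and $|\kappa_i|^2\le(k+1)|\Xi|^2$. The product over that block therefore has modulus at most
\[
\exp\big(-cn\min\{|\Xi|^2,1/(k+1)\}\big).
\]
Each of the other two blocks contains a nonsingular integer submatrix of order $k+1$. Its product is thus the Fourier transform of a probability density bounded by $\phi^{m(k+1)}$. By Plancherel's theorem and the Cauchy--Schwarz inequality,
\[
\int_{|\Xi|>n^{-2/5}}|\widehat P|\le C^{k+1}e^{-cn^{1/5}} .
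\]
Insert the Fourier inversion formula for $P$ into \eqref{eq:term}. The variable $\gamma$ occurs only in the factor $\exp(-\mathrm i\gamma\sum_{j\geq1}\ip{\xi_j}{y_j})$. For $|\Xi|\le n^{-2/5}$ its exponent has modulus at most $n^{-1/10}\sqrt{2\ell}\le1$. Its Taylor polynomial of degree $q=\lfloor n^{1/25}\rfloor$ then has error at most $1/q!$.

There are at most $2^{nk}$ sets of size $k$, and $2^{nk}t^{\rho k}\le n^{C\ell}$. Summing and taking real parts, we obtain a real polynomial $\Psi$ of degree at most $q$ with
\begin{equation}\label{eq:poly}
|\Phi(\gamma)-\Psi(\gamma)|\le n^{C\ell}\big(e^{-cn^{1/5}}+1/q!\big)\le e^{-q}\qquad(t\le\gamma\le n^{3/10}).
\end{equation}

\emph{Step 4: extrapolation.}
Markov's polynomial inequality states that $\max_{[0,a]}|\Psi'|\le2q^2a^{-1}\max_{[0,a]}|\Psi|$. Since $2q^2n^{-1/10}\le1/2$, it follows that
\[
\max_{[0,n^{3/10}]}|\Psi|\le2\max_{[n^{1/5},n^{3/10}]}|\Psi| .
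\]
Now \eqref{eq:wide} and \eqref{eq:poly} give $\Phi(t)\le3e^{-c_1\ell}$.

At $\gamma=t$ we have $G=\cW_t$. Since $F\ge0$, with high probability $F\le e^{-c_1\ell/2}$. Then $|1-\lambda_j/\Lambda|\le e^{-c_1/4}$, so $c\Lambda\le\lambda_j\le2\Lambda$ for all $j$. Taking the trace gives $|\cW_t|\le2\Lambda$. Given $w$, let $(Bu,-tu)$ be the orthogonal projection of $(w,0)$ onto $\ker\Gamma$. Then
\[
c\Lambda\big(|w-Bu|^2+t^2|u|^2\big)\le\sum_{\varepsilon\in\cW_t}\ip w\varepsilon^2\le2\Lambda\max_{\varepsilon\in\cW_t}\ip w\varepsilon^2 .\qedhere
\]
\end{proof}

\subsection{Interpolation on the Best Coalitions}

For the lower bounds we correct a payoff transfer so that it leaves the best coalitions unaffected. Put $Y_\varepsilon=\Pi X_\varepsilon/(\sqrt n\,\theta)$.

\begin{proposition}\label{pr:interp}
With probability at least $1-e^{-cn}$ the following holds. Let $w_0\perp\one$ satisfy $|\ip{w_0}\varepsilon|\le\max(1,|Y_\varepsilon|)$ for all sign vectors $\varepsilon$. Then there is $w\perp\one$ with $|w-w_0|\le1/4$ and $|\ip w\varepsilon|\le C|Y_\varepsilon|^2$ for all $\varepsilon$.
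\end{proposition}

\begin{proof}
It suffices to consider $\varepsilon\in\cE$. Let $\omega_\varepsilon=\max(1,\lceil|Y_\varepsilon|\rceil)$, and call $\sum_{\varepsilon\in J}\omega_\varepsilon^2$ the \emph{weight} of $J$.

\emph{Step 1: sets of small weight are isometric.}
Let $\delta\le\delta_0$. Take a minimal nonisometric set of weight at most $\delta n$ and remove one element. The remaining set is isometric. If it is also isolated, the removed vector is at distance more than $n^{-4}$ from its column span. In either case there is a set $J$, of weight at most $\delta n$ and of some size $k\le\delta n$, that is counted in Lemma~\ref{lem:signs} and satisfies
\[
\det(E_J^\top E_J)^{1/2}\ge n^{-4}(\sqrt n/2)^k .
\]
By Lemma~\ref{lem:basic}(b), such a set has prescribed values $\omega_1,\dots,\omega_k$ with probability at most $n^C\prod_j(C\omega_j^\rho n2^{-n})$. Moreover,
\[
\sum_{\omega_1^2+\dots+\omega_k^2\le\delta n}\ \prod_j\omega_j^\rho\le e^{\delta n}\Big(\sum_{\omega\ge1}\omega^\rho e^{-\omega^2}\Big)^k\le e^{\delta n}C^k .
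\]
So the probability that such a set exists is at most
\[
n^Ce^{(\delta-c_0)n}\sum_{k\le\delta n}\frac{(Cn)^k}{k!}\le n^Ce^{(\delta-c_0)n}(eC/\delta)^{\delta n},
\]
with $C$ independent of $\delta$. Fix $\delta$ so small that this is at most $e^{-cn}$. We may now suppose that every set of weight at most $\delta n$ is isometric.

\emph{Step 2: few $Y_\varepsilon$ are small.}
Fix $\delta'\in(0,\delta/2]$, to be chosen below. For $\eta\in(0,1]$ let $J_0=\{\varepsilon\in\cE:|Y_\varepsilon|\le\eta\}$, and put $k=\lfloor\delta'n\rfloor$. By Lemma~\ref{lem:basic}(b), the expected number of isometric $k$-subsets of $J_0$ is at most $n^C(C\eta^\rho n)^k/k!$. This is at most $e^{-cn}$ if $\eta$ is small in terms of $\delta'$. By Step~1 we may thus suppose that $|J_0|\le\delta'n$. Note that $\omega_\varepsilon=1$ on $J_0$.

\emph{Step 3: a linear inequality.}
For real coefficients $a_0$ and $(a_\varepsilon)_{\varepsilon\in\cE}$, put $x=a_0\one+\sum a_\varepsilon\varepsilon$ and $A=\sum_{\varepsilon\notin J_0}\omega_\varepsilon|a_\varepsilon|$. We claim that
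\begin{equation}\label{eq:nsp}
\sqrt n\,|a_{J_0}|\le C_2(|x|+A),
\end{equation}
where $C_2$ depends only on $\delta$.

Let $s=\delta n/2$. The set $J_1=\{\varepsilon\notin J_0:|a_\varepsilon|>\omega_\varepsilon A/s\}$ has weight at most $s$. Consider the terms $a_\varepsilon\varepsilon$ outside $J_0\cup J_1$. Those with $\omega_\varepsilon^2>s$ have total norm at most $\sqrt{n/s}\,A$. Order the others by decreasing $|a_\varepsilon|/\omega_\varepsilon$, and cut them into consecutive blocks of weight between $s$ and $2s$, the last possibly lighter. On the first block, $|a_\varepsilon|/\omega_\varepsilon\le A/s$. On a later block, this ratio is at most $1/s$ times the sum of $\omega_\varepsilon|a_\varepsilon|$ over the preceding block. The Euclidean norms of the coefficient blocks therefore sum to at most $2\sqrt{2/s}\,A$.

Each block is isometric, so the sum of all terms outside $J_0\cup J_1$ has norm at most $CA$. Since $J_0\cup J_1$ is isometric too, \eqref{eq:nsp} follows.

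\emph{Step 4: the correction.}
By \eqref{eq:nsp}, the linear functional
\[
\big(x,(a_\varepsilon)_{\varepsilon\notin J_0}\big)\longmapsto\sum_{\varepsilon\in J_0}a_\varepsilon\ip{w_0}\varepsilon
\]
is well defined and has modulus at most $C_2\sqrt{\delta'}(|x|+A)$. Choose $\delta'$ with $C_2\sqrt{\delta'}\le1/4$. By the Hahn--Banach theorem, the functional equals $\ip vx+\sum_{\varepsilon\notin J_0}\alpha_\varepsilon a_\varepsilon$ for some $v$ and $\alpha$ with $|v|\le1/4$ and $|\alpha_\varepsilon|\le\omega_\varepsilon/4$.

Comparing coefficients gives $v\perp\one$, $\ip v\varepsilon=\ip{w_0}\varepsilon$ on $J_0$, and $\ip v\varepsilon=-\alpha_\varepsilon$ elsewhere. Put $w=w_0-v$. Then $\ip w\varepsilon=0$ on $J_0$. Outside $J_0$ we have $|\ip w\varepsilon|\le\frac54\omega_\varepsilon\le\frac52\eta^{-2}|Y_\varepsilon|^2$.
\end{proof}

\section{The Core of Conic Production Games}\label{sec:core}

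\begin{theorem}\label{th:main}
Let $(N,\nu)$ be a conic production game under Assumption~\ref{ass}.
\begin{enumerate}[label=\roman*)]
\item If $\mu$ is regular of rank $\rho\ge1$, then with high probability
\[
\rad(\nu)\asymp\Big(\frac n{2^n}\Big)^{1/\rho}\qquad\text{and}\qquad\dev(\nu)\asymp\Big(\frac n{2^n}\Big)^{2/\rho}.
\]
\item If $\mu$ is regular of rank $0$, then $\Core(\nu)=\{z^\star\}$ with high probability.
\item Let $m\ge2$, with no regularity assumption on $\mu$. For every $\lambda\ge1$, with probability at least $1-1/\lambda-e^{-c\log^2n}$,
\[
\rad(\nu)\le C\lambda\sqrt n\Big(\frac n{2^n}\Big)^{1/(m-1)}\qquad\text{and}\qquad\dev(\nu)\le C\lambda\sqrt n\Big(\frac n{2^n}\Big)^{2/(m-1)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $r>0$ so small that the closed ball of radius $3r$ about $\mu$ lies in the interior of $D$ and avoids $0$. When $\mu$ is regular, require also that Lemma~\ref{lem:local} holds. By Hoeffding's inequality, $x=T/n$ satisfies $|x-\mu|\le r$ with probability at least $1-e^{-cn}$. We work on this event and on that of Lemma~\ref{lem:basic}(a). A continuous family of projections on this ball of radius $r$ extends to $\R^m$ through the nearest-point map, so Section~\ref{sec:coal} applies to it.

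Let $h=\ip{y^\star}{\cdot}-f$. This function is nonnegative and sublinear on $D$, and $h(x)=0$. The coalition represented by $\varepsilon$ has $2b(S)=T+X_\varepsilon$, and $2w(S)=\ip w\varepsilon$ whenever $w\perp\one$. Hence $z^\star+w\in\Core(\nu)$ if and only if
\begin{equation}\label{eq:core}
w\perp\one\quad\text{and}\quad-h(T+X_\varepsilon)\le\ip w\varepsilon\le h(T-X_\varepsilon)\quad\text{for all }\varepsilon .
\end{equation}

\emph{Upper bounds in i).}
Use the projections of Lemma~\ref{lem:local}, and take $t$ from Proposition~\ref{pr:span}. By Lemma~\ref{lem:basic}(c), each $\varepsilon\in\cW_t$ has $|X_\varepsilon|\le rn$. Therefore
\[
h(T\pm X_\varepsilon)=n\,h(x\pm X_\varepsilon/n)\le Ct^2/n\le C\theta^2 .
\]
If $z^\star+w$ is in the core, \eqref{eq:core} and Proposition~\ref{pr:span} give $u$ with
\begin{equation}\label{eq:upper}
|w-Bu|\le C\theta^2,\qquad|u|\le C\theta/\sqrt n .
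\end{equation}
Thus $\dev(\nu)\le C\theta^2$ and $\rad(\nu)\le C\theta$.

\emph{Lower bounds in i).}
Let $\beta=T\pm X_\varepsilon\in D$ and $\tau=r/(2n\sqrt m)$, so that $|\tau\beta|\le r$. Sublinearity and Lemma~\ref{lem:local} give $\tau h(\beta)\ge h(x+\tau\beta)\ge c\tau^2|\Pi\beta|^2$. Since $\Pi T=0$, we obtain
\[
h(T\pm X_\varepsilon)\ge c|\Pi X_\varepsilon|^2/n=c\theta^2|Y_\varepsilon|^2\qquad\text{for all }\varepsilon .
\]
By \eqref{eq:core}, there is a constant $c_2>0$ such that $z^\star+c_2\theta^2w\in\Core(\nu)$ for every $w$ supplied by Proposition~\ref{pr:interp}.

First take $w_0=Bu/(\sqrt n\,\theta)$ for a unit vector $u\in U$. Then $w_0\perp\one$, $\ip{w_0}\varepsilon=\ip u{Y_\varepsilon}$ and $|w_0|\ge c/\theta$. This gives $\rad(\nu)\ge c\theta$.

Next take $w_0=(e_1-e_2)/2$. By Lemma~\ref{lem:basic}(a), its projection onto the range of $B$ has norm at most $C|B^\top w_0|/\sqrt n=o(1)$. The corresponding $w$ is thus at distance at least $1/\sqrt2-1/4-o(1)$ from that range. This gives $\dev(\nu)\ge c\theta^2$.

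\emph{Proof of ii).}
Here $h(T\pm X_\varepsilon)=0$ whenever $|X_\varepsilon|\le rn$. The mean of $|X_\varepsilon|^2$ over all signs is at most $mn$, so some $\varepsilon$ has $|X_\varepsilon|\le\sqrt{mn}$. Any $w$ satisfying \eqref{eq:core} is orthogonal to this vector and to each vector obtained from it by changing one sign. Hence $w=0$.

\emph{Proof of iii).}
Let $\Pi_x$ project onto $x^\perp$, so that $\rho=m-1$. For $\varepsilon\in\cW_t$ write $X_\varepsilon=\alpha T+\Pi X_\varepsilon$. Since $|x|\ge2r$, Lemma~\ref{lem:basic}(c) gives $|\alpha|\le1/2$. Put $\delta=2t\sqrt m/n$ and
\[
\Delta_j=h(x+\delta e_j)+h(x-\delta e_j)=2f(x)-f(x+\delta e_j)-f(x-\delta e_j).
\]
The ball of radius $2t/n$ lies in the convex hull of the points $\pm\delta e_j$. Homogeneity and convexity therefore give
\[
h(T\pm X_\varepsilon)\le2n\max_{|\eta|\le2t/n}h(x+\eta)\le2n\sum_{j=1}^m\Delta_j .
\]
For any function $g$ with Lipschitz constant $L_0$, cancellation of the overlapping integrals gives
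\[
\int_{a}^{a'}\big(2g(s)-g(s+\delta)-g(s-\delta)\big)\,ds\le2L_0\delta^2 .
\]
The concave function $f$ is Lipschitz on the ball of radius $2r$ about $\mu$. The coordinates of $x$ are independent, and by \cite{RV} they have densities at most $C\sqrt n$. Integrating first over $x_j$, we get $\E[\Delta_j1_{\{|x-\mu|\le r\}}]\le C\sqrt n\,\delta^2$. So, outside an event of probability at most $1/\lambda$, we have $2n\sum_j\Delta_j\le C\lambda\sqrt n\,\theta^2$. Now \eqref{eq:core} and Proposition~\ref{pr:span} give \eqref{eq:upper} with both bounds multiplied by $\lambda\sqrt n$.
\end{proof}

\begin{remark}
In case i), \eqref{eq:upper} and the lower bound on $\rad(\nu)$ show that the largest change in a single payoff, $\max_{z\in\Core(\nu)}\|z-z^\star\|_\infty$, has exact order $n^{-1/2}(n/2^n)^{1/\rho}$. This is the quantity to compare with the classical rate $1/n$. The failure probabilities in i) and ii) are summable. For an i.i.d.\ sequence of agents, these conclusions therefore hold almost surely for all large $n$. Case ii) is the analogue of finite convergence for linear games \cite{Owen,Ros}, and is included for completeness.
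\end{remark}

The theorem does not extend to arbitrary endowments.

\begin{example}[Replicated agents]\label{ex:replica}
Let $f(\beta)=\sqrt{\beta_1\beta_2}$. Let half of the agents own $(1,0)$ and half own $(0,1)$, so that $z^\star_i=1/2$. Pay the two types $\frac12+\frac1{4n}$ and $\frac12-\frac1{4n}$. For a coalition with $i$ and $j$ agents of the two types, payoff minus worth is
\[
\frac{(\sqrt i-\sqrt j)^2}2+\frac{i-j}{4n}\ge\frac{(i-j)^2-|i-j|}{4n}\ge0 .
\]
Hence $\rad(\nu)\ge1/(4\sqrt n)$. Under Assumption~\ref{ass}, the same technology has $\rad(\nu)\asymp n2^{-n}$.
\end{example}

\section{Cooperation in Production and Portfolio Selection}\label{sec:app}

\subsection{Cobb--Douglas Production Game}

Let $f(\beta)=\max\{\prod_jx_j^{\lambda_j}:\A x=\beta,\ x\ge0\}$, where $\lambda_j>0$ and $\sum_j\lambda_j=1$. This is a technology over a power cone \cite[Proposition~8]{MP}. Suppose that $\A$ has rank $m\ge2$ and that no nonzero $x\ge0$ satisfies $\A x=0$.

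\begin{corollary}
Under Assumption~\ref{ass}, with high probability the Cobb--Douglas production game satisfies $\rad(\nu)\asymp(n/2^n)^{1/(m-1)}$ and $\dev(\nu)\asymp(n/2^n)^{2/(m-1)}$.
\end{corollary}

\begin{proof}
Let $a_j$ be the columns of $\A$. For $\beta$ interior to $D$, the feasible set is compact and contains a positive point. The maximizer of $\sum_j\lambda_j\log x_j$ is therefore positive and has the form $x_j=\lambda_j/\ip{a_j}y$. Thus $\beta$ is the gradient at $y$ of $\sum_j\lambda_j\log\ip{a_j}y$, a function with negative definite Hessian. This gradient map is a diffeomorphism onto its image, and its inverse is $\nabla\log f$. Hence $f$ is smooth and $\nabla^2\log f$ is negative definite. The matrix $\nabla^2f/f$ differs from it by a matrix of rank one, so its rank is at least $m-1$. Every interior point is thus regular of rank $m-1$, and Theorem~\ref{th:main} applies.
\end{proof}

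\subsection{Portfolio Games}

Let each agent own capital and a risk allowance, both of which add under cooperation. The Markowitz, CVaR and EVaR games of \cite[Section~5]{MP} are then conic production games with $m=2$. The cone is $\{(x,s):x\ge0,\ \mathcal R(x)\le s\}$, where $\mathcal R$ is the risk measure. Let $g(s)$ be the largest expected return on unit capital at risk at most $s$.

\begin{corollary}
Let Assumption~\ref{ass} hold and put $s_0=\mu_2/\mu_1$. If $g$ is $C^2$ near $s_0$ and $g''(s_0)\ne0$, then with high probability $\rad(\nu)\asymp n2^{-n}$ and $\dev(\nu)\asymp n^24^{-n}$. In the CVaR game, the core is $\{z^\star\}$ with high probability for all but finitely many values of $s_0$.
\end{corollary}

\begin{proof}
We have $f(\beta)=\beta_1g(\beta_2/\beta_1)$. Its Hessian has rank one where $g''\ne0$ and rank zero where $g$ is locally affine. For CVaR the program is linear, so $g$ is piecewise linear with finitely many pieces. Apply Theorem~\ref{th:main}.
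\end{proof}

\section{Conclusion}\label{sec:concl}

Conic duality was known to give one stable allocation in a production game. For independent endowments with bounded densities and a regular mean of rank $\rho\geq1$, it gives every stable allocation up to an error of exact order $(n/2^n)^{1/\rho}$. Adjusting the prices squares this error. In particular, one dual solution approximates every selection from the core, including the nucleolus. The technology affects these orders only through the rank of its curvature.

\subsection*{Future research}
Our constants depend on the number of resources, and we do not treat $m$ growing with $n$. We do not know whether $\rad(\nu)/\theta$ converges in probability, or whether the factor $\sqrt n$ in Theorem~\ref{th:main}~iii) is needed. The mixed-binary games of \cite{MP} need not have concave value functions and are not covered here.

\end{document}
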